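\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\langle M\rangle}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\law}{\xrightarrow[n\to\infty]{\mathcal{L}}}

\begin{document}

\title[Limit laws at the unit root]{Limit laws and their domains of attraction at the unit root of an autoregressive process driven by a stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

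\keywords{Dickey--Fuller law, Gaussian noise, Krein string, Long memory, Maximum likelihood estimator, Partial autocorrelation, Power envelope, Unit root.}

\begin{abstract}
We study the exact likelihood of an autoregressive process with a unit root whose noise is an arbitrary stationary Gaussian sequence. We first find the rate of the maximum likelihood estimator for every such noise. We then prove that the estimator and its $t$-statistic have a nontrivial joint limit at the classical rate $n$ if and only if the variance of the partial sums of the noise varies regularly with index in $(0,2)$ and the efficiency of the sample mean has a positive limit. All the limit laws are determined. This gives a necessary and sufficient condition for the Dickey--Fuller law and for the Elliott--Rothenberg--Stock power envelope, and it gives the power envelope under long memory.
\end{abstract}

\maketitle

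\section{Introduction.}

In a first order autoregression driven by Gaussian white noise, the maximum likelihood estimator (MLE) is asymptotically normal in the stable case. At the unit root it converges at rate $n$ to the law of White \cite{W58} and Dickey and Fuller \cite{DF79}. For stationary Gaussian noises, Brouste, Cai and Kleptsyna \cite{BCK14} proved that the stable case is universal: every regular noise gives the same limit as white noise. Soltane \cite{S18} added almost sure properties, under a decay condition on the partial autocorrelation function (PACF), together with local asymptotic normality and the optimality of the likelihood ratio test. At the unit root, \cite{BCK14} gives strong consistency, but neither a rate nor a limit law.

Likelihood theory at the unit root is known for particular noises. Elliott, Rothenberg and Stock \cite{ERS96} found the power envelope for Gaussian moving averages whose coefficients satisfy $\sum j|\delta_j|<\infty$ and whose spectral density is everywhere positive. Non-Gaussian errors are treated in \cite{J08}, and a nearly noninvertible moving average in \cite{WK26}. Under long memory the least squares estimator is well understood \cite{So90,BC07}, but it is not the MLE. The MLE has been studied for the fractional Ornstein--Uhlenbeck process observed continuously \cite{KLB02,T13}. We are not aware of a necessary condition for any of these likelihood limits, nor of a power envelope for stationary long memory errors in discrete time.

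In this paper we determine all the stationary Gaussian noises for which the unit root problem has a limit at rate $n$, and all the limits. The limits are indexed by the half-disc
\[
4d^2+\rho^2\leqslant 1,\qquad \rho>0,
\]
where $d$ is the memory parameter and $\rho$ is a function of $d$ and of the efficiency of the sample mean. The Dickey--Fuller law is the point $(0,1)$ and the fractional Ornstein--Uhlenbeck laws form the circular arc. The interior laws appear to be new. Every point is reached by a noise that satisfies the PACF condition of \cite{S18}, so the universality of the stable case is lost. The starting point is that the transition matrices of the filter used in \cite{BK12,BCK14,S18} commute at the unit root. The likelihood then becomes an explicit function of the PACF.

Section \ref{Pre} presents the model, Section \ref{Main} the results and Section \ref{Conc} the questions left open. Section \ref{Aux} contains the auxiliary results and Section \ref{Proofs} the proofs of the theorems.

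\section{Preliminaries.}\label{Pre}

\subsection{Model and assumptions.}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert\cdot\Vert_F$ for the Frobenius norm and $^*$ for transposition. The class of sequences or functions that vary regularly at infinity with index $\gamma$ is $RV_\gamma$ (see \cite{BGT87}). We observe $X=(X_1,\dots,X_n)^*$, where
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\theta_iX_{k-i}+\xi_k\quad(k\geqslant1),\qquad X_k=0\quad(k\leqslant0).
\end{equation}
The noise is centered, stationary and Gaussian, with known covariance $r(k)=\int_{-\pi}^{\pi}e^{ikt}\,\dd\mu(t)$ and $r(0)=1$. Our only standing hypothesis is that $\mu$ has infinite support, which is exactly what is needed for $X$ to have a density for every $n$. Except in Theorem \ref{ThARp}, $p=1$ and the true value is $\theta=1$. The value $-1$ reduces to this one on multiplying $X_k$ and $\xi_k$ by $(-1)^k$. Let
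\[
s_n^2=\operatorname{Var}(\xi_1+\dots+\xi_n),\qquad Q(y)=\sum_{k\in\mathbb Z}r(k)e^{-2y|k|}\quad(y>0).
\]
Finally, suppose that an unknown constant is added to $\xi_1,\dots,\xi_n$. The \emph{efficiency of the sample mean}, denoted by $e_n$, is the variance of the best linear unbiased estimator of this constant divided by the variance of the sample mean.

\subsection{Model transformation.}

Let $(\beta_k)_{k\geqslant1}$ be the PACF of the noise, $\sigma_n^2=\prod_{k<n}(1-\beta_k^2)$ the innovation variances and $(\eps_k)_{k\geqslant 1}$ the standardized innovations, which are independent $\mathcal N(0,1)$. Every sequence in $(-1,1)$ is the PACF of some noise. We refer to \cite[Chapters 1--3]{Si05} for this and for the other facts on orthogonal polynomials used below.

Let $\varphi_k$ be the orthonormal polynomials of $\mu$ in the variable $z=e^{it}$, and $\varphi_k^\sharp(z)=z^k\varphi_k(1/z)$. The isometry $z^j\mapsto\xi_{j+1}$ sends $\varphi_{k-1}$ to $\eps_k$. The Durbin--Levinson algorithm reads $\varphi_0=1$ and
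\begin{equation}\label{DL}
\sqrt{1-\beta_k^2}\,\varphi_k=z\varphi_{k-1}-\beta_k\varphi_{k-1}^\sharp,\qquad
\sqrt{1-\beta_k^2}\,\varphi_k^\sharp=\varphi_{k-1}^\sharp-\beta_kz\varphi_{k-1}.
\end{equation}
Let $T$ be the lower triangular $n\times n$ matrix whose $k$-th row lists the coefficients of $\varphi_{k-1}$, so that $T\xi=\eps$. The noise will enter through
\begin{equation}\label{defg}
g_k=\prod_{i<k}\Big(\frac{1-\beta_i}{1+\beta_i}\Big)^{1/2},\quad
A_n=\sum_{k=1}^ng_k^2,\quad B_n=\sum_{k=1}^ng_k^{-2},\quad \tau_n=\sqrt{A_nB_n}.
\end{equation}
By the Cauchy--Schwarz inequality, $\tau_n\geqslant n$.

\subsection{The MLE and the power envelope.}

Let $S$ be the lag matrix, $(Sx)_k=x_{k-1}$ with $x_0=0$, and put $C=TS(Id-S)^{-1}T^{-1}$. The likelihood is proportional to $\exp(-\frac12\Vert T(Id-\theta S)X\Vert^2)$, and $TSX=C\eps$. Hence
\begin{equation}\label{LR}
\log\frac{\mathcal L(\theta,X)}{\mathcal L(1,X)}=(\theta-1)M_n-\frac{(\theta-1)^2}{2}\br_n,\qquad M_n=\eps^*C\eps,\quad \br_n=\Vert C\eps\Vert^2 .
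\end{equation}
For $n\geqslant2$, the MLE and the $t$-statistic are $\widehat\theta_n=1+M_n/\br_n$ and $t_n=M_n/\br_n^{1/2}$. The \emph{power envelope} $\Pi_n(c,\alpha)$ is the power of the most powerful test of level $\alpha$ of $\theta=1$ against $\theta=1+c/n$.

\section{Main results.}\label{Main}

\subsection{Rate of convergence.}

\begin{theo}\label{ThRate}
For every noise, the Fisher information at the unit root is
\begin{equation}\label{Fisher}
\E\br_n=\tfrac14(\tau_n^2+n^2-2n).
\end{equation}
The sequence $\tau_n(\widehat\theta_n-1)$ and its reciprocal are tight. The total variation distance between the laws of $X$ under $\theta=1$ and under $\theta=1+x_n/\tau_n$ tends to $0$ if $x_n\to0$, and to $1$ if $|x_n|\to\infty$.
\end{theo}
\begin{proof}See Section \ref{PfRate}.\end{proof}

\subsection{Limit laws and their domains of attraction.}

\begin{defi}\label{Def}
Let $\rho\geqslant0$ and $4d^2+\rho^2\leqslant1$. If $|d|<1/2$, let $Z=(U,V)^*$ be the continuous centered Gaussian martingale on $[0,1]$ with covariance
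\[
H(v)=\begin{pmatrix}v^{1-2d}&\rho v\\ \rho v&v^{1+2d}\end{pmatrix},
\]
and let $\mathcal L_{d,\rho}$ be the law of $(\sM,\sJ)$, where
\[
\sM=\frac{U_1V_1-\rho}{2},\qquad
\sJ=\frac14\int_0^1\big[(1-2d)v^{-2d}V_v^2+(1+2d)v^{2d}U_v^2+2\rho U_vV_v\big]\dd v .
\]
If $|d|=1/2$, let $\mathcal L_{d,0}$ be the law of $(UV/2,V^2/4)$ with $U,V$ independent $\mathcal N(0,1)$.
\end{defi}

For $|d|<1/2$ we put
\[
\omega=\sqrt{1-4d^2},\qquad e(d)=\frac{(1+2d)\Gamma(1+d)\Gamma(2-2d)}{\Gamma(1-d)}.
\]
The number $e(d)$ is the limiting efficiency of the sample mean for fractionally differenced noise, found by Adenstedt \cite{A74}; see also the survey \cite{G26}. The next theorem is the central result.

\begin{theo}\label{ThMain}
The following assertions are equivalent.
\begin{enumerate}[(i)]
\item The pair $(n(\widehat\theta_n-1),t_n)$ converges in law, and $n(\widehat\theta_n-1)$ does not tend to $0$ in probability.
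\item The pair $(M_n/n,\br_n/n^2)$ converges in law.
\item For all $c<0$ and $\alpha\in(0,1)$, $\Pi_n(c,\alpha)$ has a limit smaller than $1$.
\item $(s_n^2)\in RV_{1+2d}$ for some $|d|<1/2$, and $e_n$ has a positive limit.
\item $(A_n)\in RV_{1-2d}$ for some $d$, and $n/\tau_n$ has a positive limit $\rho$.
\end{enumerate}
When they hold, $d$ is the same in (iv) and (v), $4d^2+\rho^2\leqslant1$, and
\begin{equation}\label{limits}
\lim_{n\to\infty}e_n=e(d)\Big(\frac\rho\omega\Big)^{1-2d},\qquad
\Big(\frac{M_n}{n},\frac{\br_n}{n^2}\Big)\law\Big(\frac{\sM}{\rho},\frac{\sJ}{\rho^2}\Big),
\end{equation}
with $(\sM,\sJ)\sim\mathcal L_{d,\rho}$. The limit in (i) is $(\rho\sM/\sJ,\sM/\sqrt{\sJ})$. The limit in (iii) is $1-\int_0^{1-\alpha}F_c^{-1}(x)\,\dd x$, where $F_c$ is the distribution function of $\exp(c\sM/\rho-c^2\sJ/(2\rho^2))$.

Every $(d,\rho)$ with $\rho>0$ and $4d^2+\rho^2\leqslant1$ occurs for some noise with $\beta_n^2=O(n^{-4/3})$. Two such points give the same limit law if and only if they have the same $|d|$ and $\rho$.
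\end{theo}
\begin{proof}See Section \ref{PfMain}.\end{proof}

At $(d,\rho)=(0,1)$ we have $U=V=W$, a Brownian motion, and $(\sM,\sJ)=(\int_0^1W\dd W,\int_0^1W^2\dd v)$. The limit in (i) is then the Dickey--Fuller law, and the limit in (iii) is the envelope of \cite{ERS96}.

\begin{cor}\label{CorDF}
The following assertions are equivalent.
\begin{enumerate}[(a)]
\item $(n(\widehat\theta_n-1),t_n)$ converges to the Dickey--Fuller law.
\item $\Pi_n$ converges to the Elliott--Rothenberg--Stock envelope.
\item $s_n^2/n$ varies slowly and $e_n\to1$.
\item $A_nB_n/n^2\to1$.
\end{enumerate}
\end{cor}
\begin{proof}See Section \ref{PfMain}.\end{proof}

We next locate the usual models in the half-disc.

\begin{theo}\label{ThSpec}
Suppose that, in a neighbourhood of $0$, $\mu$ is absolutely continuous with a density that varies regularly at $0$ with index $-2d$, where $|d|<1/2$. Then the assertions of Theorem \ref{ThMain} hold with $\rho=\sqrt{1-4d^2}$ if and only if $\sigma_n^{1/n}\to1$.
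\end{theo}
\begin{proof}See Section \ref{PfSpec}.\end{proof}

\begin{rem}
The condition $\sigma_n^{1/n}\to1$ holds whenever the density of the absolutely continuous part of $\mu$ is positive almost everywhere, since then $\beta_n\to0$ by Rakhmanov's theorem \cite[Chapter 9]{Si05}. This covers fractional Gaussian noise and ARFIMA noises with $|d|<1/2$, and allows seasonal zeros, poles and atoms. The condition fails for band-limited noise, so the Dickey--Fuller law can fail even when the spectral density is constant near $0$. For pure powers, the asymptotics of $A_n$ behind the ``if'' part are known \cite{A74,MNT91,DT18}.
\end{rem}

\begin{rem}
On the arc $\rho=\omega$, one Brownian motion drives both $U$ and $V$. The limit in (\ref{limits}) is then $(\int_0^1Y\dd W,\int_0^1Y^2\dd v)$ with $Y_v=\int_0^v\cosh(d\log(v/w))\,\dd W_w$. This is the pair obtained in \cite{KLB02,T13} for the fractional Ornstein--Uhlenbeck process with zero drift and Hurst index $d+1/2$.
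\end{rem}

The diameter $\rho=0$ of the half-disc corresponds to rates faster than $n$.

\begin{theo}\label{ThFast}
Let $|d|\leqslant1/2$. Suppose that $Q$ varies regularly at $0$ with index $-2d$, which is the case if $(s_n^2)\in RV_{1+2d}$. Suppose also that $n/\tau_n\to\rho\geqslant0$, which is automatic, with $\rho=0$, if $|d|=1/2$. Then
\[
\big(M_n/\tau_n,\br_n/\tau_n^2\big)\law\mathcal L_{d,\rho}.
\]
Conversely, if $\tau_{n+1}/\tau_n\to1$ and this pair converges in law, then both hypotheses hold for some $(d,\rho)$.
\end{theo}
\begin{proof}See Section \ref{PfFast}.\end{proof}

For example, differenced white noise has $\beta_k=-1/(k+1)$, $d=-1/2$ and $\tau_n^2\sim n^3/3$. In that case $n^{3/2}(\widehat\theta_n-1)/\sqrt{12}$ is asymptotically standard Cauchy and $t_n$ is asymptotically $\mathcal N(0,1)$.

\subsection{Autoregressions of higher order.}

Let $\Theta_\theta(z)=1-\sum_i\theta_iz^i$. Suppose that $\Theta_\theta(z)=(1-z)^l\Theta_0(z)$, where $1\leqslant l\leqslant p$ and $\Theta_0$ has no zero in $|z|\leqslant1$. Local coordinates $x\in\dR^p$ around $\theta$ are defined by
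\begin{equation}\label{local}
\frac{\Theta_{\theta(n,x)}(z)}{\Theta_\theta(z)}=1-\sum_{i=1}^lx_i\Big(\frac{z}{n(1-z)}\Big)^i-\frac1{\sqrt n}\sum_{j=1}^{p-l}x_{l+j}\frac{z^j}{\Theta_0(z)}.
\end{equation}
The map $x\mapsto\theta(n,x)-\theta$ is a linear bijection. The log-likelihood ratio of $\theta(n,x)$ against $\theta$ has the form $x^*\Delta_n-\frac12x^*J_nx$, so the MLE of $x$ is $J_n^{-1}\Delta_n$. Let $I_0$ be the covariance matrix of $p-l$ consecutive values of the stationary autoregression with polynomial $\Theta_0$ and standard white noise. For $\rho>0$, put
\[
\Sigma=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y_1=\rho^{-1}\Sigma Z,\qquad Y_{i+1}(v)=\rho^{-1}\Sigma\int_0^v\dd H\,Y_i .
\]

\begin{theo}\label{ThARp}
Suppose that $\sum\beta_k^2<\infty$. Then $(\Delta_n,J_n)$ converges in law if and only if the noise satisfies assertion (iv) of Theorem \ref{ThMain}. The limit is $\big((\Delta,N),\operatorname{diag}(J,I_0)\big)$, where $N\sim\mathcal N(0,I_0)$ is independent of $Z$ and
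\[
\Delta_i=\int_0^1Y_i^*\dd Z,\qquad J_{ij}=\int_0^1Y_i^*\,\dd H\,Y_j\qquad(i,j\leqslant l).
\]
The matrix $J$ is a.s. invertible. Hence the MLE of $x$ converges in law to $(J^{-1}\Delta,I_0^{-1}N)$, and twice the maximal log-likelihood ratio converges to $\Delta^*J^{-1}\Delta$ plus an independent $\chi^2_{p-l}$ variable.
\end{theo}
\begin{proof}See Section \ref{PfARp}.\end{proof}

\section{Conclusion.}\label{Conc}

In the stable case a regular noise leaves no trace in the limit. At the unit root, whenever there is a limit at rate $n$, the noise acts through two numbers, and both can be read from the problem of estimating a mean. Three questions are not settled here. We have not classified the limits at faster rates when $\tau_{n+1}/\tau_n\not\to1$. We have not treated complex roots on the unit circle, for which general canonical systems should replace strings. Finally, when the covariance is unknown our envelopes remain upper bounds, and we do not know which of them can be attained.

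\section{Auxiliary results.}\label{Aux}

We use three known results.

\medskip
\noindent\textbf{(G)} A tight sequence of polynomials of degree at most two in Gaussian variables is bounded in every $L^q$ \cite[Chapters 5--6]{Ja97}. For such sequences, convergence in law therefore implies convergence of all moments.

\medskip
\noindent\textbf{(KP)} Let $(Y_n,Z_n)$ be adapted c\`adl\`ag processes converging in law to $(Y,Z)$ in the Skorokhod topology. Suppose that $Z_n$ is the sum of a martingale bounded in $L^2$ and of a process whose total variation is bounded in $L^1$, uniformly in $n$. Then $(Y_n,Z_n,\int Y_{n-}\dd Z_n)$ converges in law to $(Y,Z,\int Y_-\dd Z)$ \cite[Theorem 2.2]{KP91}.

\medskip
\noindent\textbf{(KK)} A \emph{string} is a nondecreasing right-continuous function $m:[0,\infty)\to[0,\infty]$, not identically $0$ or $\infty$, with the convention $m(0-)=0$. Let $L=\sup\{x:m(x)<\infty\}$. For $\lambda>0$, let $\Phi$ solve $\Phi(x)=1+\lambda\int_{[0,x]}(x-x')\Phi(x')\dd m(x')$ on $[0,L)$, and put $h_m(\lambda)=\int_0^L\Phi^{-2}\dd x\in(0,\infty)$. Then $h_m$ determines $m$ (Krein). If $m_n\to m$ at the continuity points of $m$, then $h_{m_n}\to h_m$ pointwise (Kasahara). See \cite{K75,KW82}.

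\subsection{An explicit form of the likelihood.}

Let $g=(g_1,\dots,g_n)^*$ and $\check g=(g_1^{-1},\dots,g_n^{-1})^*$. The following identity is a discrete counterpart of the representation in \cite{KLB02}, valid for every noise. It can also be read from the mixed Christoffel--Darboux formulas of \cite{Si05}.

\begin{prop}\label{Kernel}
We have $C_{kj}=\frac12(g_k/g_j+g_j/g_k)$ for $j<k$ and $C_{kj}=0$ otherwise. Moreover,
\begin{equation}\label{Mprod}
2M_n=(g^*\eps)(\check g^*\eps)-\Vert\eps\Vert^2,\qquad e_n=\frac{n^2}{A_ns_n^2}.
\end{equation}
\end{prop}

\begin{proof}
Adding and subtracting the relations (\ref{DL}) gives
\begin{equation}\label{diag}
\varphi_k^\sharp\pm\varphi_k=(g_{k+1}/g_k)^{\pm1}(\varphi_{k-1}^\sharp\pm z\varphi_{k-1}).
\end{equation}
By telescoping, $g_{k+1}^{\mp1}(\varphi_k^\sharp\pm\varphi_k)=(1\pm1)\pm(z-1)\sum_{j\leqslant k}g_j^{\mp1}\varphi_{j-1}$. Eliminating $\varphi_k^\sharp$ and shifting the index, we get
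\[
\varphi_{k-1}(z)=g_k+\frac{z-1}{2}\sum_{j<k}\Big(\frac{g_k}{g_j}+\frac{g_j}{g_k}\Big)\varphi_{j-1}(z).
\]
Under the isometry, $X_j$ corresponds to $(z^j-1)/(z-1)$. Thus $(C\eps)_k=(TSX)_k$ corresponds to $(\varphi_{k-1}(z)-\varphi_{k-1}(1))/(z-1)$, which gives $C$. It follows that $C+C^*=\frac12(g\check g^*+\check gg^*)-Id$, whence the formula for $M_n$. Finally $T(1,\dots,1)^*=g$, so the best linear unbiased estimator of a mean has variance $1/A_n$.
\end{proof}

\subsection{The string attached to the noise.}

Extend $A_n$ and $B_n$ to functions $A(t)$ and $B(t)$ on $[0,\infty)$ by linear interpolation, with $A(0)=B(0)=0$. The function $\tau(t)=\sqrt{A(t)B(t)}$ is an increasing bijection of $[0,\infty)$. Define $\sa$ by $\sa(\tau(t))=A(t)$, and for $u>0$ put
\[
a_u(v)=\sa(uv)/\sa(u),\qquad b_u(v)=v^2/a_u(v).
\]
For $u=\tau_n$ and $v=\tau(t)/\tau_n$, these are $A(t)/A_n$ and $B(t)/B_n$.

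Let $\mathcal K$ be the set of positive functions $a$ on $(0,\infty)$ such that both $a$ and $b(v)=v^2/a(v)$ are nondecreasing. It contains $\sa$ and every $a_u$. For $a\in\mathcal K$, $\log a$ is a $2$-Lipschitz function of $\log v$. Since $a_u(1)=1$, the family $(a_u)$ is relatively compact in $\mathcal K$ for locally uniform convergence.

To $a\in\mathcal K$ we attach the string $m(x)=\inf\{a(v):b(v)>x\}$, with $\inf\emptyset=\infty$, and the function $Q_a(y)=y\,h_m(y^2)$. For $x>0$ we have $xm(x)<v^2$ if and only if $x<b(v)$. Hence $m$ determines $a$, and convergence in $\mathcal K$ implies convergence of the strings at continuity points. By (KK), the map $a\mapsto Q_a$ is injective and continuous. A change of variable in the equation for $\Phi$ shows that, for $u,x>0$,
\begin{equation}\label{scaling}
\widetilde a(v)=a(uv)/x\quad\Longrightarrow\quad Q_{\widetilde a}(y)=(x/u)\,Q_a(y/u).
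\end{equation}

\begin{lem}\label{LemString}
We have $Q=Q_{\sa}$. Moreover, let $y>0$ and $z=e^{-2y}$, and let $(P,R)$ solve
\begin{equation}\label{ode}
\dd P=yR\,\dd B,\qquad \dd R=yP\,\dd A,\qquad (P(0),R(0))=(1,0).
\end{equation}
Then
\begin{equation}\label{CD}
4P(n)R(n)=e^{2ny}(1-z^2)\sum_{k=0}^{n-1}\varphi_k(z)^2 .
\end{equation}
\end{lem}

\begin{proof}
Across $[k-1,k]$, the function $g_kP\pm R/g_k$ is multiplied by $e^{\pm y}$. Therefore the numbers $x_k^\pm=g_{k+1}P(k)\pm R(k)/g_{k+1}$ satisfy
\[
x_k^+\pm x_k^-=(g_{k+1}/g_k)^{\pm1}(e^yx_{k-1}^+\pm e^{-y}x_{k-1}^-).
\]
Comparison with (\ref{diag}) gives $x_k^+=e^{ky}\varphi_k^\sharp(z)$ and $x_k^-=e^{ky}\varphi_k(z)$. Now (\ref{CD}) is the Christoffel--Darboux formula $\varphi_n^\sharp(z)^2-\varphi_n(z)^2=(1-z^2)\sum_{k<n}\varphi_k(z)^2$.

Let $(\widetilde P,\widetilde R)$ solve the same system from $(0,1)$. In the same way, $g_{k+1}\widetilde P(k)+\widetilde R(k)/g_{k+1}=e^{ky}\widetilde\varphi_k^\sharp(z)$, where the $\widetilde\varphi_k$ are the polynomials of the second kind, defined by (\ref{DL}) with $-\beta_k$ in place of $\beta_k$. It is classical that $\widetilde\varphi_k^\sharp(z)/\varphi_k^\sharp(z)\to\sum_j r(j)z^{|j|}=Q(y)$ \cite[Section 3.2]{Si05}. This ratio lies between $\widetilde P(k)/P(k)$ and $\widetilde R(k)/R(k)$. Since $P\widetilde R-\widetilde PR=1$, these two bounds differ by $1/(P(k)R(k))$. This tends to $0$, because $\dd(PR)=y(R^2\dd B+P^2\dd A)$, $P$ and $R$ increase, and $A+B\to\infty$. Finally $\dd(\widetilde P/P)=yP^{-2}\dd B$, and $P(t)=\Phi(B(t))$ for the string of $\sa$ and $\lambda=y^2$. Hence $Q(y)=y\int_0^\infty P^{-2}\dd B=Q_{\sa}(y)$.
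\end{proof}

The equivalence of (a) and (b) below is a form of Kasahara's Tauberian theorem \cite{K75}, and we follow his rescaling argument. Related criteria for scaling limits of Christoffel--Darboux kernels are proved in \cite{ELW24}.

\begin{lem}\label{LemRV}
Let $|d|\leqslant1/2$ and consider the following assertions.
\begin{enumerate}[(a)]
\item $\sa\in RV_{1-2d}$.
\item $Q$ varies regularly at $0$ with index $-2d$.
\item $(s_n^2)\in RV_{1+2d}$.
\end{enumerate}
Then (c) $\Rightarrow$ (b) $\Leftrightarrow$ (a). Under (a) there is a constant $\kappa_d>0$, depending only on $d$, such that
\begin{equation}\label{Kas}
\lim_{u\to\infty}u^{-1}\sa(u)Q(y/u)=\kappa_dy^{-2d}\qquad(y>0).
\end{equation}
If $|d|<1/2$, the three assertions are equivalent and imply
\begin{equation}\label{eff}
e_n=e(d)\Big(\frac{n}{\omega\tau_n}\Big)^{1-2d}+o(1).
\end{equation}
\end{lem}

\begin{proof}
By (\ref{scaling}), the function $a(v)=v^{1-2d}$ has $Q_a(y)=\kappa_dy^{-2d}$, and $Q_{a_u}(y)=u^{-1}\sa(u)Q(y/u)$. So (a) implies (\ref{Kas}), and hence (b), by continuity. Assume (b), and let $a$ be a limit point of $a_u$ as $u\to\infty$. Then $Q_a(y)=Q_a(1)y^{-2d}$. By (\ref{scaling}) and injectivity, $a$ is a multiple of $v^{1-2d}$. Since $a(1)=1$, (a) follows.

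Put $\bar s_n^2=n^{-1}\sum_{k\leqslant n}s_k^2$. For $z=e^{-2y}$ we have $\sum_ns_n^2z^n=z(1-z)^{-2}Q(y)$. By Karamata's Tauberian theorem \cite[Corollary 1.7.3]{BGT87}, (b) is equivalent to $(\bar s_n^2)\in RV_{1+2d}$, and then $nQ(1/n)/\bar s_n^2$ has a positive limit depending only on $d$. If (c) holds, then $s_n^2\sim(2+2d)\bar s_n^2$, which gives (b).

Now let $|d|<1/2$ and assume (b). Averaging the inequality $s_n\leqslant s_k+s_{n-k}$ over $k$ gives $s_n\leqslant2\bar s_n$. So, for fixed $\eta>0$,
\[
\max_{k\leqslant\eta n}|s_{n+k}-s_n|\leqslant2\max_{k\leqslant\eta n}\bar s_k\sim2\eta^{1/2+d}\bar s_n,\qquad
\frac1{\eta n}\sum_{k\leqslant\eta n}s_{n+k}^2\sim\frac{(1+\eta)^{2+2d}-1}{\eta}\,\bar s_n^2 .
\]
Letting $\eta\to0$, we obtain $s_n^2\sim(2+2d)\bar s_n^2$, hence (c).

Together with (\ref{Kas}), this shows that $n^2/s_n^2\sim c_d\,\sa(n)$, with $c_d$ depending only on $d$. The monotone functions $a_u$ converge to $v^{1-2d}$ uniformly on $[0,1]$. By (\ref{Mprod}), therefore,
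\[
e_n\sim c_d\,a_{\tau_n}(n/\tau_n)=c_d(n/\tau_n)^{1-2d}+o(1).
\]
We identify $c_d$ on the ARFIMA$(0,d,0)$ noise. It has $\beta_k=d/(k-d)$ \cite{H81} and $s_n^2\sim n^{1+2d}\Gamma(1-d)/((1+2d)\Gamma(1+d))$ \cite{So90}. Then $g_k^2\sim k^{-2d}/\Gamma(1-2d)$, so $n/\tau_n\to\omega$ and $e_n\to e(d)$. This proves (\ref{eff}).
\end{proof}

\subsection{Convergence of the likelihood.}

For fixed $n$, put $v_k=\tau_k/\tau_n$ with $v_0=0$, and $w_k=(g_k/\sqrt{A_n},\,g_k^{-1}/\sqrt{B_n})^*$. For $v\in[0,1]$ let
\[
Z_n(v)=\sum_{k\geqslant1:\,v_k\leqslant v}w_k\eps_k,\qquad H_n(v)=\sum_{k\geqslant1:\,v_k\leqslant v}w_kw_k^*.
\]
Proposition \ref{Kernel} says that
\begin{equation}\label{Cw}
C_{kj}=\tau_n\,w_k^*\Sigma w_j\qquad(j<k).
\end{equation}

\begin{lem}\label{LemConv}
Suppose that $\sa\in RV_{1-2d}$.
\begin{enumerate}[(a)]
\item If $|d|<1/2$, then $\max_{k\leqslant n}(v_k-v_{k-1})\to0$.
\item If $|d|<1/2$ and $n/\tau_n\to\rho$, then $4d^2+\rho^2\leqslant1$, $H_n\to H$ uniformly, and $Z_n\to Z$ in law.
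\item If $|d|=1/2$, then $n/\tau_n\to\rho=0$.
\end{enumerate}
In cases (b) and (c), $(M_n/\tau_n,\br_n/\tau_n^2)$ converges in law to $\mathcal L_{d,\rho}$.
\end{lem}

\begin{proof}
(a) The functions $a_{\tau_n}$ and $b_{\tau_n}$ converge uniformly on $[0,1]$ to continuous, strictly increasing limits. The product of their increments over $[v_{k-1},v_k]$ equals $\tau_n^{-2}$, which tends to $0$. So the lengths of these intervals tend to $0$ uniformly.

(b) The diagonal entries of $H_n(v_k)$ are $a_{\tau_n}(v_k)$ and $b_{\tau_n}(v_k)$, and the other entry is $(k/\tau_k)v_k$. With (a), this gives $H_n\to H$ uniformly. Thus $H$ is nondecreasing, and $\det H'=1-4d^2-\rho^2\geqslant0$. The processes $Z_n$ are Gaussian with independent increments and covariance $H_n$, so they converge in law to $Z$. By (\ref{Cw}),
\[
\frac{M_n}{\tau_n}=\int_0^1(\Sigma Z_{n-})^*\dd Z_n,\qquad
\frac{\br_n}{\tau_n^2}=\int_0^1(\Sigma Z_{n-})^*\,\dd H_n\,\Sigma Z_{n-}.
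\]
By (KP) and It\^o's formula, this pair converges in law to $(\sM,\sJ)$.

(c) Exchanging $g$ and $\check g$ leaves $C$ unchanged, so we may take $d=-1/2$. Then $a_u(\eta)\to\eta^2$ and $b_u(\eta)\to1$ for every $\eta\in(0,1)$. We have
\[
\frac1{\tau_n^2}\sum_{j\leqslant k\leqslant n}\frac{g_j^2}{g_k^2}\leqslant\frac2{\tau_n^2}\int_0^nA\,\dd B\leqslant2\big(a_{\tau_n}(\eta)+1-b_{\tau_n}(\eta)\big),
\]
so the left-hand side tends to $0$. Since $\sum_{j\leqslant k\leqslant n}g_k^2/g_j^2\leqslant\tau_n^2$, the Cauchy--Schwarz inequality gives $n^2=o(\tau_n^2)$. We also get $\Vert C-\frac12g\check g^*\Vert_F=o(\tau_n)$. Write $Z_n(1)=(U_n,V_n)^*$. Then $\br_n/\tau_n^2=V_n^2/4+o_{\dP}(1)$, and $M_n/\tau_n=U_nV_n/2+o_{\dP}(1)$ by (\ref{Mprod}). The variables $U_n,V_n$ are standard Gaussian with correlation $n/\tau_n\to0$.
\end{proof}

The converse statements rest on the next proposition, which shows that moments of order three already force regular variation.

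\begin{prop}\label{Rigid}
Suppose that $\tau_{n+1}/\tau_n\to1$ and that the joint moments of order at most three of $(M_n/\tau_n,\br_n/\tau_n^2)$ converge. Then $n/\tau_n$ has a limit $\rho$, and $\sa\in RV_{1-2d}$ for some $|d|\leqslant1/2$. The limits of the moments determine $\rho$ and $|d|$.
\end{prop}

\begin{proof}
By Proposition \ref{Kernel},
\begin{equation}\label{HS}
\E\br_n=\Vert C\Vert_F^2=\tfrac14\big(A_nB_n-n+n(n-1)\big).
\end{equation}
Hence $n/\tau_n$ converges. Let $G=\frac12(g\check g^*+\check gg^*)$ and $M_n'=\frac12(\eps^*G\eps-n)$. By (\ref{Mprod}), $(M_n-M_n')/\tau_n\to0$ in every $L^q$, so we may replace $M_n$ by $M_n'$. The formulas for the cumulants of Gaussian quadratic forms give
\begin{align*}
\operatorname{Cov}(M_n',\br_n)&=\operatorname{tr}(GC^*C)=\langle Cg,C\check g\rangle,\\
\operatorname{cum}(M_n',M_n',\br_n)&=2\Vert CG\Vert_F^2=\tfrac12\big(B_n\Vert Cg\Vert^2+A_n\Vert C\check g\Vert^2\big)+n\langle Cg,C\check g\rangle .
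\end{align*}
Therefore $\tau_n^{-4}(B_n\Vert Cg\Vert^2+A_n\Vert C\check g\Vert^2)$ converges.

We have $2(Cg)_k=(k-1)g_k+A_{k-1}/g_k$ and $\int_{k-1}^kA^2\dd B=A_{k-1}^2g_k^{-2}+A_{k-1}+g_k^2/3$. Summation by parts then yields
\[
4\Vert Cg\Vert^2=\big((n-1)^2-\tfrac13\big)A_n+\int_0^nA^2\dd B .
\]
The same holds for $\check g$, with $A$ and $B$ exchanged. Introduce
\[
q_1(u)=\int_0^1v\,a_u(v)\dd v,\qquad q_2(u)=\int_0^1v\,b_u(v)\dd v .
\]
These functions take values in $[1/4,1/2]$ and are Lipschitz in $\log u$. Since $a_ub_u=v^2$, two integrations by parts give $\int_0^1a_u^2\,\dd b_u=4q_1(u)-1$, and likewise $\int_0^1b_u^2\,\dd a_u=4q_2(u)-1$. Hence
\[
\frac{B_n\Vert Cg\Vert^2+A_n\Vert C\check g\Vert^2}{\tau_n^4}=\frac{\rho^2-1}{2}+(q_1+q_2)(\tau_n)+o(1).
\]
As $\tau_{n+1}/\tau_n\to1$, the sum $q_1(u)+q_2(u)$ has a limit $\chi$ when $u\to\infty$.

The product is controlled by the sum. Indeed,
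\[
u^6q_1(u)q_2(u)=\int_0^uv\,\sa(v)\dd v\int_0^u\frac{v^3}{\sa(v)}\dd v,
\qquad\text{so}\qquad (u^6q_1q_2)'=u^5(q_1+q_2).
\]
Thus $q_1q_2\to\chi/6$, and every limit point of $q_1$ is a root of $x^2-\chi x+\chi/6$. Being continuous, $q_1$ converges. Write its limit as $1/(3-2d)$ with $|d|\leqslant1/2$. The function $F(u)=\int_0^uv\,\sa(v)\dd v$ satisfies $uF'/F=1/q_1\to3-2d$. Hence $F\in RV_{3-2d}$ and $\sa=F/(u^2q_1)\in RV_{1-2d}$. Finally $\chi=6/(9-4d^2)$, which determines $|d|$.
\end{proof}

\subsection{Stable filters.}

Let $\nu_z$ be the harmonic measure of the unit circle at $z$, $|z|<1$. Its density with respect to $\dd t/2\pi$ is the Poisson kernel, which is at most $2/(1-|z|)$. For a polynomial $\Upsilon$ and a weight $w$ with integrable logarithm, subharmonicity and Jensen's inequality give
\begin{equation}\label{Jensen}
|\Upsilon(z)|^2\leqslant\exp\Big(-\int\log w\,\dd\nu_z\Big)\int|\Upsilon|^2w\,\dd\nu_z .
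\end{equation}
The next lemma is a mean square version of the comparison with an ordinary autoregression made in \cite[Proposition 5.1]{S18}.

\begin{lem}\label{LemStable}
Suppose that $\sum\beta_k^2<\infty$, and let $\Psi(z)=\sum_{i\geqslant1}\psi_iz^i$ have exponentially decaying coefficients. Then $(T\Psi(S)\xi)_k-(\Psi(S)\eps)_k\to0$ in $L^2$ as $k\to\infty$.
\end{lem}

\begin{proof}
Let $D\Upsilon=(\Upsilon-\Upsilon(0))/z$, and let $\Vert\cdot\Vert_\mu$ be the norm of $L^2(\mu)$. The variable in the statement corresponds to $\sum_i\psi_i(D^i\varphi_{k-1}-\varphi_{k-1-i})$, where $\varphi_j=0$ for $j<0$.

By Szeg\H{o}'s theorem, the density of the absolutely continuous part of $\mu$ has an integrable logarithm. Taking it as $w$ in (\ref{Jensen}), we get $\max_{|z|\leqslant x}|\Upsilon(z)|\leqslant K_x\Vert\Upsilon\Vert_\mu$ for every $x<1$. Now $z^iD^i\Upsilon$ is $\Upsilon$ with its first $i$ terms removed. So Cauchy's estimates give $\Vert D^i\Upsilon\Vert_\mu\leqslant K_x'x^{-i}\Vert\Upsilon\Vert_\mu$. By (\ref{DL}),
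\[
\Vert D\varphi_k-\varphi_{k-1}\Vert_\mu\leqslant\Vert\varphi_k-z\varphi_{k-1}\Vert_\mu+|\beta_k|/\sigma_{k+1}\to0 .
\]
Hence $D^i\varphi_k-\varphi_{k-i}\to0$ for each $i$. We conclude by dominated convergence, with $x$ close to $1$.
\end{proof}

\section{Proofs of the main results.}\label{Proofs}

\subsection{Proof of Theorem \ref{ThRate}}\label{PfRate}

Formula (\ref{Fisher}) is (\ref{HS}). For $n\geqslant2$ it shows that $\E M_n^2=\E\br_n$ lies between $\tau_n^2/4$ and $\tau_n^2/2$. So $M_n/\tau_n$ and $\br_n/\tau_n^2$ are tight. A nonnegative Gaussian quadratic form $q$ with mean $1$ satisfies $\E e^{-sq}\leqslant(1+2s)^{-1/2}$. Markov's inequality with $s=1/(2\eta)$ gives
\begin{equation}\label{small}
\dP\big(\br_n\leqslant\eta\,\E\br_n\big)\leqslant\sqrt{e\eta}.
\end{equation}
Thus $\tau_n^2/\br_n$ is tight. By (\ref{Mprod}), every limit point in law of $M_n/\tau_n$ has the form $(UV-\rho)/2$, with $U,V$ standard Gaussian of correlation $\rho$. Such a law has no atom, so $\tau_n/M_n$ is tight. This proves the assertion on the MLE.

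By (\ref{LR}), the Kullback--Leibler divergence between the two laws is at most $x_n^2/4$, which settles the case $x_n\to0$. If $|x_n|\to\infty$, the log-likelihood ratio tends to $-\infty$ in probability under $\theta=1$, so the total variation distance tends to $1$. \qed

\subsection{Proof of Theorem \ref{ThMain} and Corollary \ref{CorDF}}\label{PfMain}

When $n/\tau_n\to\rho>0$ we have $\tau(t)\sim t/\rho$, so $(A_n)\in RV_{1-2d}$ is equivalent to $\sa\in RV_{1-2d}$. In that case $|d|\leqslant1/2$ because $\sa\in\mathcal K$, and $|d|\neq1/2$ by Lemma \ref{LemConv}(c). Lemma \ref{LemRV} now shows that (iv) $\Leftrightarrow$ (v), and gives the limit of $e_n$. Lemma \ref{LemConv}(b) shows that (v) implies (ii), with the limit (\ref{limits}) and $4d^2+\rho^2\leqslant1$.

\emph{(ii) $\Rightarrow$ (i).} By (\ref{small}), the limit of $\br_n/n^2$ is a.s. positive, so the pair in (i) converges. By (G) and (\ref{Fisher}), $\tau_n/n$ is bounded. Theorem \ref{ThRate} then shows that $n(\widehat\theta_n-1)$ does not tend to $0$.

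\emph{(i) $\Rightarrow$ (ii).} Put $x_n=n(\widehat\theta_n-1)$. If $n/\tau_n$ tended to $0$ along a subsequence, the limit of $x_n$ would be $0$ by Theorem \ref{ThRate}. So $\tau_n/n$ is bounded, and by the same theorem the limit of $x_n$ is a.s. nonzero. It remains to write $(M_n/n,\br_n/n^2)=(t_n^2/x_n,t_n^2/x_n^2)$.

\emph{(ii) $\Rightarrow$ (iii).} Let $\Lambda_n(c)=cM_n/n-c^2\br_n/(2n^2)$, and let $F_{n,c}$ be the distribution function of $e^{\Lambda_n(c)}$. By the Neyman--Pearson lemma,
\begin{equation}\label{NP}
1-\Pi_n(c,\alpha)=\int_0^{1-\alpha}F_{n,c}^{-1}(x)\,\dd x .
\end{equation}
Since $\E e^{\Lambda_n(c)}=1$, we have $F_{n,c}^{-1}(x)\leqslant1/(1-x)$. Under (ii) these quantile functions converge almost everywhere to a positive limit. Dominated convergence gives (iii) and the stated formula.

\emph{(iii) $\Rightarrow$ (v).} The functions (\ref{NP}) are convex in $\alpha$ and converge to a function that is positive on $(0,1)$. Hence $F_{n,c}^{-1}$ converges almost everywhere to a finite positive function, and $\Lambda_n(c)$ converges in law. By (G), $\E\Lambda_n(c)^k$ converges for all $k$ and all $c<0$. This is a polynomial in $c$ whose coefficients are nonzero multiples of the joint moments of order $k$ of $(M_n/n,\br_n/n^2)$. So all these moments converge. By (\ref{Fisher}), $\tau_n/n$ has a finite limit, which is at least $1$. Proposition \ref{Rigid} applies and gives (v).

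The five assertions are therefore equivalent. The limit law determines $\rho$, because $\E\sJ/\rho^2=(1+\rho^{-2})/4$, and then $|d|$ by (G) and Proposition \ref{Rigid}. Exchanging $U$ and $V$ shows that $\mathcal L_{d,\rho}=\mathcal L_{-d,\rho}$.

To realize a given point, let $\kappa\geqslant0$ and take
\[
g_k^2=k^{-2d}\exp\big(\kappa(\sin k^{1/3}-\sin1)\big),\qquad\beta_k=\frac{g_k^2-g_{k+1}^2}{g_k^2+g_{k+1}^2}=O(k^{-2/3}).
\]
Let $\iota(\kappa)=(2\pi)^{-1}\int_0^{2\pi}e^{\kappa\sin x}\dd x$. Comparing sums with integrals and substituting $x=k^{1/3}$, we find
\[
A_n\sim e^{-\kappa\sin1}\iota(\kappa)\frac{n^{1-2d}}{1-2d},\qquad B_n\sim e^{\kappa\sin1}\iota(\kappa)\frac{n^{1+2d}}{1+2d}.
\]
So (v) holds with $\rho=\omega/\iota(\kappa)$, which takes every value in $(0,\omega]$. The theorem is proved.

We turn to the corollary. Since $e(0)=1$, each of (a) and (c) says that the assertions of the theorem hold with $(d,\rho)=(0,1)$, and this implies (b). Under (b), the argument above shows that $\Lambda_n(c)$ has the same limit law as for white noise. Taking means gives $\E\br_n/n^2\to1/2$, which is (d).

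Finally assume (d), so that $\tau(t)\sim t$. By the Cauchy--Schwarz inequality, $(A(t')-A(t))(B(t')-B(t))\geqslant(t'-t)^2$. So every limit point $(a,b)$ of $(a_u,b_u)$ satisfies $(1-a(v))(1-b(v))\geqslant(1-v)^2$ and $a(v)b(v)=v^2$. Then $a(v)+b(v)\leqslant2v$, which forces $a(v)=v$. Thus (v) holds with $(d,\rho)=(0,1)$. \qed

\subsection{Proof of Theorem \ref{ThSpec}}\label{PfSpec}

Write $\dd\mu=f(t)\dd t/2\pi$ on $[-\delta,\delta]$ and fix $\gamma\in(2|d|,1)$. By Potter's bounds \cite[Theorem 1.5.6]{BGT87}, we may choose $\delta$ so that
\begin{equation}\label{Potter}
f(t)/f(t')\leqslant2\max(t/t',t'/t)^\gamma\qquad(0<t,t'\leqslant\delta).
\end{equation}
Let $z=e^{-2y}=1-\eta$, with $\eta\to0$. Then $Q(y)$ is the Poisson integral of $\mu$ at $z$. Outside $[-\delta,\delta]$ the Poisson kernel is $O(\eta)=o(f(\eta))$. In the variable $x=t/\eta$, the density of $\nu_z$ tends to $1/(\pi(1+x^2))$ and is dominated by a multiple of this function. With (\ref{Potter}), we obtain
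\begin{equation}\label{Poisson}
Q(y)\sim\frac{f(\eta)}{\cos\pi d},\qquad\int_{-\delta}^\delta\log f\,\dd\nu_z=\log f(\eta)+O(1).
\end{equation}
By Lemma \ref{LemRV}, $\sa\in RV_{1-2d}$. It remains to show that $n/\tau_n\to\omega$ if and only if $\sigma_n^{1/n}\to1$.

\emph{A lower bound for $\tau_n$.} We have $(1-\beta_k^2)^{-1/2}=\frac12(g_{k+1}/g_k+g_k/g_{k+1})$. Hence, for $i<j$,
\[
\sum_{k=i}^{j-1}(1-\beta_k^2)^{-1/2}\leqslant\Big(\sum_{k=i}^jg_k^2\Big)^{1/2}\Big(\sum_{k=i}^jg_k^{-2}\Big)^{1/2}.
\]
Fix an integer $N$, and cut $\{1,\dots,n\}$ where $v_k$ crosses the multiples of $1/N$. By Lemma \ref{LemConv}(a),
\[
\limsup_{n\to\infty}\frac1{\tau_n}\sum_{k<n}(1-\beta_k^2)^{-1/2}\leqslant\frac1N\sum_{i=1}^N\Big[\big(i^{1-2d}-(i-1)^{1-2d}\big)\big(i^{1+2d}-(i-1)^{1+2d}\big)\Big]^{1/2}.
\]
The right-hand side tends to $\omega$ as $N\to\infty$. In particular $\limsup n/\tau_n\leqslant\omega$. If $n/\tau_n\to\omega$, we get $\sum_{k<n}[(1-\beta_k^2)^{-1/2}-1]=o(n)$. As $\log x\leqslant x-1$, this gives $\sigma_n^{1/n}\to1$.

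\emph{An upper bound for $\tau_n$.} Suppose that $\sigma_n^{1/n}\to1$. Then $\sum_{k<n}\beta_k^2=o(n)$, so $\sum_{k<n}|\beta_k|=o(n)$. On the circle $|\varphi_k|=|\varphi_k^\sharp|$, so (\ref{DL}) shows that $L_n=\max_{|z|=1}\sum_{k<n}|\varphi_k(z)|^2$ satisfies $\log L_n=o(n)$.

Fix $y>0$ and put $z_n=e^{-2y/\tau_n}=1-\eta_n$. Below, $K$ denotes constants independent of $y$ and $n$, and $n$ is large enough, depending on $y$. A polynomial $\Upsilon$ of degree less than $n$ with $\Vert\Upsilon\Vert_\mu=1$ satisfies $|\Upsilon|^2\leqslant L_n$ on the circle. We apply (\ref{Jensen}) at $z_n$, with $w=f$ on $[-\delta,\delta]$ and $w=1/L_n$ elsewhere. The last integral in (\ref{Jensen}) is at most $1+2/\eta_n$. The complement of $[-\delta,\delta]$ has harmonic measure $O(y/n)$, so it contributes $o(1)$ to the exponent. We use (\ref{Poisson}) and maximize over $\Upsilon$ to get
\[
(1-z_n^2)\sum_{k<n}\varphi_k(z_n)^2\leqslant\frac{K}{Q(y/\tau_n)}.
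\]

Let $(P,R)$ solve (\ref{ode}) with $y/\tau_n$ in place of $y$. For $v=\tau(t)/\tau_n$, put $P_n(v)=P(t)$ and $R_n(v)=\tau_nR(t)/A_n$. The last inequality, (\ref{CD}) and (\ref{Kas}) give
\begin{equation}\label{upper}
P_n(1)R_n(1)\leqslant Ky^{2d}e^{2yn/\tau_n}.
\end{equation}
On the other hand, $\dd P_n=yR_n\,\dd b_{\tau_n}$ and $\dd R_n=yP_n\,\dd a_{\tau_n}$. Since $R_n$ increases, $yR_n(1)\geqslant P_n(1)-1$. The Picard series of $P_n(1)$ has nonnegative terms, and each of them converges to the corresponding iterated integral for $v^{1-2d}$ and $v^{1+2d}$. Therefore
\[
\liminf_{n\to\infty}P_n(1)\geqslant\sum_{j\geqslant0}\frac{(\omega y)^{2j}}{\prod_{i=1}^j2i(2i-1-2d)}\geqslant\frac{\sinh\omega y}{\omega y}.
\]
With $\rho_-=\liminf n/\tau_n$, (\ref{upper}) now gives
\[
\frac{\sinh\omega y}{\omega y}\Big(\frac{\sinh\omega y}{\omega y}-1\Big)\leqslant Ky^{1+2d}e^{2\rho_-y}\qquad(y>0).
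\]
Letting $y\to\infty$, we obtain $\rho_-\geqslant\omega$. Hence $n/\tau_n\to\omega$. \qed

\subsection{Proof of Theorem \ref{ThFast}}\label{PfFast}

The direct part follows from Lemmas \ref{LemRV} and \ref{LemConv}. For the converse, (G) gives the convergence of the moments. Proposition \ref{Rigid} and Lemma \ref{LemRV} then give both hypotheses. \qed

\subsection{Proof of Theorem \ref{ThARp}}\label{PfARp}

The likelihood at $\theta'$ is proportional to $\exp(-\frac12\Vert T\Theta_{\theta'}(S)X\Vert^2)$. By (\ref{local}), $\Delta_n=\mathcal X^*\eps$ and $J_n=\mathcal X^*\mathcal X$, where the columns of $\mathcal X$ are
\[
(C/n)^i\eps\quad(i\leqslant l),\qquad n^{-1/2}\,TS^j\Theta_0(S)^{-1}\xi\quad(j\leqslant p-l).
\]
The first entries of $\Delta_n$ and $J_n$ are $\eps^*C\eps/n$ and $\Vert C\eps\Vert^2/n^2$. So the condition is necessary by Theorem \ref{ThMain}.

Assume now that it holds. Put $Y_{1,n}=(\tau_n/n)\Sigma Z_n$ and $Y_{i+1,n}(v)=(\tau_n/n)\Sigma\int_0^v\dd H_n\,Y_{i,n-}$. By (\ref{Cw}) and induction,
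\[
((C/n)^i\eps)_k=w_k^*Y_{i,n}(v_k-).
\]
The entries of $\Delta_n$ and $J_n$ with indices at most $l$ are therefore $\int Y_{i,n-}^*\dd Z_n$ and $\int Y_{i,n-}^*\dd H_nY_{j,n-}$.

Let $\gamma_k\in\dR^{p-l}$ have components $(S^j\Theta_0(S)^{-1}\eps)_k$. These are the regressors of a stable autoregression driven by white noise. By Lemma \ref{LemStable}, replacing the last $p-l$ entries of the $k$-th row of $\mathcal X$ by $n^{-1/2}\gamma_k^*$, for all $k$, changes $\mathcal X$ by a predictable matrix whose Frobenius norm tends to $0$ in $L^2$. This changes $(\Delta_n,J_n)$ by $o_{\dP}(1)$.

Consider the martingale $N_n(v)=n^{-1/2}\sum_{v_k\leqslant v}\gamma_k\eps_k$. Since $\tau_k\sim k/\rho$, its bracket converges in probability to $vI_0$. Its bracket with $Z_n$ is
\[
\Xi_n(v)=n^{-1/2}\sum_{v_k\leqslant v}\gamma_kw_k^*.
\]
The matrices $\Theta_0(S)^{-1}$ are bounded in operator norm and $\sum_k\Vert w_k\Vert^2=2$, so $\E\Vert\Xi_n(v)\Vert_F^2=O(1/n)$. By the Cauchy--Schwarz inequality, the variation of $\Xi_n$ on $(v,v']$ is at most
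\[
\Big(\frac1n\sum_{k\leqslant n}\Vert\gamma_k\Vert^2\Big)^{1/2}\big(\operatorname{tr}(H_n(v')-H_n(v))\big)^{1/2}.
\]
Hence $\Xi_n\to0$ uniformly in probability, with total variation bounded in $L^1$. Lindeberg's condition holds because $\sup_k\E\Vert\gamma_k\Vert^4<\infty$ and $\max_k\Vert w_k\Vert\to0$. By the functional central limit theorem for martingales, $(Z_n,N_n)$ converges in law to $Z$ and an independent Brownian motion with covariance $I_0$. The off-diagonal block of $J_n$ has columns $\int\dd\Xi_n\,Y_{i,n-}$. Repeated use of (KP), with the integrators $H_n$, $Z_n$ and $\Xi_n$, gives the stated joint limit.

It remains to show that $J$ is invertible. It is the Gram matrix of $Y_1,\dots,Y_l$ in $L^2(\dd H)$. The operator $\mathcal VY=\rho^{-1}\Sigma\int_0^{\cdot}\dd H\,Y$ is a Hilbert--Schmidt Volterra operator on this space, hence quasinilpotent, and $Y_{i+1}=\mathcal VY_i$. Suppose that $\sum_{i\geqslant j}x_iY_i=0$ with $x_j\neq0$. Since $\sum_{i\geqslant j}x_i\mathcal V^{i-j}$ is invertible, $Y_j=0$ in $L^2(\dd H)$. But $Y_j$ is a Gaussian element whose mean square norm is the squared Hilbert--Schmidt norm of $\mathcal V^j$. This norm is positive, because $H'$ has positive entries and $\mathcal V$ preserves functions with positive components. So $Y_j\neq0$ a.s. for every $j$, and $J$ is a.s. invertible. \qed

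\end{document}
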